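\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\HCF}{\mathrm{HCF}}
\newcommand{\SCF}{\mathrm{SCF}}

\title{\bf Stationarity of Optimal Counterfactually Fair Policies via One Independence Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment policy is counterfactually fair if its decisions for a subject would be unchanged had the subject's sensitive attribute been different. Wang et al.\ (2025) proved that, in a stationary contextual Markov decision process, a stationary function of the current counterfactual states is optimal among policies that use the whole counterfactual history. Their proof establishes a Markov property, applies an external optimality theorem to an auxiliary problem, and transfers the answer back. We give a short, self-contained proof that does none of these. Under a fair policy, the current counterfactual states and action are independent of the sensitive attribute and the next noise variable. The attribute can therefore be integrated out together with the noise, and the theorem follows from a geometric series and a telescoping sum. The same argument gives optimality among all counterfactually fair policies, which answers a question raised by Wang et al. A separate extension covers unbounded rewards.
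\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) is used to allocate scarce resources, such as counseling time, over repeated decisions. Hiding a sensitive attribute from the policy does not make the allocation fair, because the attribute also affects the states that the policy sees. Counterfactual fairness \citep[CF,][]{kusner2017} addresses this by comparing each subject with the versions of that subject who differ only in the attribute and its consequences.

\citet{wang2025} formulated CF for contextual Markov decision processes (CMDPs). Their main result, Theorem~2 of that paper, concerns policies that may use all past actions and all past counterfactual states and rewards. It says that an optimal such policy can be chosen stationary, with the current counterfactual states as its only input. Their learning method rests on this theorem. The proof has three stages:
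\begin{enumerate}[leftmargin=*]
\item \textit{Markov property}: d-separation, followed by an induction over interventions on past actions, shows that the counterfactual states form a Markov decision process (MDP).
\item \textit{Auxiliary problem}: the reward is replaced by an average of counterfactual rewards, and Lemma~1 of \citet{shi2020} is applied. The proof of that lemma reduces history-dependent policies to Markov policies, applies Banach's theorem to the Bellman equation, and constructs a stationary policy.
\item \textit{Transfer}: the auxiliary objective is identified with the original one.
\end{enumerate}
Our proof starts from a different observation. The attribute is drawn only once, so it makes the actual rewards dependent across time. However, the value of a policy is a sum of one-period expectations, and dependence across time does not enter it. Within one period, a fair decision is independent of the attribute, just as it is independent of future noise. We may thus treat the attribute as part of that noise and work directly with the actual rewards.

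\paragraph{Contributions} (i) We prove the stationarity theorem from the structural equations in under a page (Supplement~\ref{sup:main}). The proof uses no Markov property, conditional distribution, reduction to Markov policies or auxiliary reward process. The only theorem it invokes is Fubini's. (ii) With no added step, it shows that the stationary policy is optimal among \emph{all} CF policies, and it gives the exact loss of any other CF policy. (iii) We extend the result to a class of unbounded rewards that includes the synthetic models of \citet{wang2025}.

\paragraph{Related Work on CF and Dynamic Programming} The model, the vector of counterfactual states and the theorem are due to \citet{wang2025}, who build on the single-stage preprocessing of \citet{chen2024}. Theirs is the only earlier proof we know; the sequel by \citet{zhang2026} quotes the result. For a single decision, it is known that fairness makes the decision independent of the attribute when the noise is recoverable and independent of the attribute \citep[Appendix~S2]{kusner2017}. See also \citet{rosenblatt2023}, and \citet{silva2024} for the limits of this implication. \citet{zhou2024} find the optimal single-stage CF predictor by averaging over the attribute.

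The two analytic devices we use are classical. Successive approximation goes back at least to \citet{shapley1953}, and \citet{blackwell1965} proved that discounted MDPs with Borel state spaces, bounded rewards and finitely many actions have stationary optimal policies. The telescoping sum is the one behind reward shaping \citep{ng1999} and the performance difference lemma \citep{kakade2002}. What we add is that one unconditional independence relation lets these devices act on the CMDP itself. Substituting Blackwell's theorem into the second stage above would leave the other two stages in place.

\paragraph{Paper organization} Section~\ref{sec:pre} fixes the model and Section~\ref{sec:cf} defines fairness. Section~\ref{sec:char} states the results, and Section~\ref{sec:disc} discusses their consequences. The Supplementary Materials, which follow directly, give the proofs in full.

\section{Preliminaries}\label{sec:pre}

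\subsection{Structural causal model and counterfactuals}

In a structural causal model, each variable is a function of its parents and of an exogenous noise variable. As in \citet[Section~2.1]{wang2025}, the exogenous variables are jointly independent. A counterfactual is computed by changing one input and evaluating the same functions on the same noise. All functions below are measurable, and a bar denotes a history, as in $\bar A_t=(A_1,\dots,A_t)$ and $\bar U_t=(U_0,\dots,U_t)$.

\subsection{Contextual Markov Decision Process}

The sensitive attribute $Z$ takes values in $\cZ=\{z^{(1)},\dots,z^{(K)}\}$. States and noise variables take values in arbitrary measurable spaces. The states $S_t$, actions $A_t\in\cA$ and rewards $R_t$ satisfy
\begin{equation}\label{eq:scm}
S_1=f_0(Z,U_0),\qquad S_{t+1}=f(Z,S_t,A_t,U_t),\qquad R_t=g(Z,S_t,A_t,U_t),\qquad t\ge1.
\end{equation}
In the notation of \citet{wang2025}, $U_0=U_1^S$ and $U_t=(U_{t+1}^S,U_t^R)$. The agent randomizes at time $t$ with a uniform variable $\xi_t$. The variables $Z,U_0,U_1,\dots,\xi_1,\xi_2,\dots$ are jointly independent.

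\begin{assumption}[Stationarity]\label{asm:stat}
The functions $f$ and $g$ do not depend on $t$, and $U_1,U_2,\dots$ have a common distribution.
\end{assumption}

\begin{assumption}[Finite actions and bounded rewards]\label{asm:bdd}
The set $\cA$ is finite, and $|g|\le M$ for some constant $M$.
\end{assumption}

\begin{remark}
These are the hypotheses under which the original proof operates. Assumption~\ref{asm:stat} spells out ``stationary CMDP''. Assumption~\ref{asm:bdd} is the standing hypothesis of the lemma that \citet{wang2025} invoke \citep[Section~2.1]{shi2020}. Supplement~\ref{sup:ex} shows that the theorem fails if either half of Assumption~\ref{asm:bdd} is simply deleted, or if stationarity is required only of the observed transition kernel.
\end{remark}

\section{Counterfactual Fairness in RL}\label{sec:cf}

\subsection{Counterfactual fairness under contextual bandit}

The idea is visible with one decision. The counterfactual states form the vector $\cS_1=(f_0(z,U_0))_{z\in\cZ}$. A fair action is a function of $(U_0,\xi_1)$, so $(\cS_1,A_1)$ is independent of $(Z,U_1)$. For a vector of states $x=(x^z)_{z\in\cZ}$, put $q(x,a)=\E\,g(Z,x^Z,a,U_1)$. Then
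\[
\E R_1=\E\,q(\cS_1,A_1)\le\E\max_a q(\cS_1,a),
\]
with equality if $A_1$ maximizes $q(\cS_1,\cdot)$. The sequential proof repeats this calculation in each period.

\subsection{Counterfactual fairness under CMDP}

A policy $\pi$ is a sequence of probability mass functions $\pi_t(\cdot\mid z,\bar u_{t-1},\bar a_{t-1})$ on $\cA$. Fix an ordering of $\cA$. The action $A_t$ is the $\xi_t$-quantile of $\pi_t(\cdot\mid Z,\bar U_{t-1},\bar A_{t-1})$. For a discount factor $\gamma\in(0,1)$, the value of $\pi$ is
\[
J(\pi)=\E_\pi\sum_{t\ge1}\gamma^{t-1}R_t .
\]
By (\ref{eq:scm}), the observed history $H_t=(Z,\bar S_t,\bar A_{t-1},\bar R_{t-1})$ is a function of $(Z,\bar U_{t-1},\bar A_{t-1})$. Every policy based on observed histories is therefore included. Changing the attribute while holding the noise and past actions fixed amounts to changing the first argument of $\pi_t$.

\begin{definition}[Counterfactual fairness]\label{def:cf}
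A policy $\pi$ belongs to the class $\CF$ if, for each $t$ and almost surely under $\pi$, the distribution $\pi_t(\cdot\mid z,\bar U_{t-1},\bar A_{t-1})$ is the same for all $z\in\cZ$.
\end{definition}

\begin{remark}
This is Definition~3 of \citet{wang2025}, with exceptions of probability zero allowed. Their Assumption~3 states that $\bar U_{t-1}$ can be recovered from $H_t$. It ensures that every policy considered here can be run on observed data, and our proofs need it for nothing else.
\end{remark}

\section{Characterizing Counterfactually Fair Policies}\label{sec:char}

Run (\ref{eq:scm}) once for each $z\in\cZ$, using the same noise and the same actions:
\begin{equation}\label{eq:worlds}
\cS_1^z=f_0(z,U_0),\qquad \cS_{t+1}^z=f(z,\cS_t^z,A_t,U_t),\qquad \cR_t^z=g(z,\cS_t^z,A_t,U_t).
\end{equation}
The vectors $\cS_t=(\cS_t^z)_{z\in\cZ}$ and $\cR_t=(\cR_t^z)_{z\in\cZ}$ are the counterfactual states and rewards. The run with $z=Z$ is the actual one. Thus, with $F(x,a,u)=(f(z,x^z,a,u))_{z\in\cZ}$ and $G(x,a,z,u)=g(z,x^z,a,u)$,
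\begin{equation}\label{eq:FG}
\cS_{t+1}=F(\cS_t,A_t,U_t),\qquad R_t=G(\cS_t,A_t,Z,U_t).
\end{equation}
Following \citet{wang2025}, let $\HCF$ consist of the policies whose rule at time $t$ is a function of $(\bar\cS_t,\bar\cR_{t-1},\bar A_{t-1})$. Let $\SCF$ consist of those that apply one fixed rule to $\cS_t$ at every time. The first result restates their Theorem~1.

\begin{theorem}[Counterfactual augmentation]\label{thm:aug}
$\SCF\subseteq\HCF\subseteq\CF$.
\end{theorem}

\begin{theorem}[Optimality in stationary CMDPs]\label{thm:main}
Under Assumptions~\ref{asm:stat} and~\ref{asm:bdd}, there is a deterministic policy $\pi^{opt}\in\SCF$ such that
\[
J(\pi^{opt})=\sup_{\pi\in\HCF}J(\pi)=\sup_{\pi\in\CF}J(\pi).
\]
More precisely, there is a function $Q(x,a)$ such that, with $V(x)=\max_aQ(x,a)$, every $\pi\in\CF$ satisfies
\begin{equation}\label{eq:gap}
J(\pi)=\E V(\cS_1)-\sum_{t\ge1}\gamma^{t-1}\,\E_\pi\bigl[V(\cS_t)-Q(\cS_t,A_t)\bigr].
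\end{equation}
\end{theorem}

\noindent The equality $J(\pi^{opt})=\sup_{\HCF}J$ is Theorem~2 of \citet{wang2025}. In (\ref{eq:gap}), the first term does not depend on the policy and each bracket is nonnegative. A CF policy is therefore optimal exactly when $A_t$ maximizes $Q(\cS_t,\cdot)$ almost surely for every $t$.

\begin{remark}
The process $(\cS_t,A_t,R_t)$ on which the proof operates need not be an MDP. Take a single state, let $Z$ be uniform on $\cA=\{0,1\}$, and let $R_t=\mathbf 1\{A_t=Z\}$. Then $(A_1,R_1)$ reveals $Z$, so $R_2$ depends on the past even given $(\cS_2,A_2)$. The lemma of \citet{shi2020} thus applies only after the reward is changed. Our argument needs no such change.
\end{remark}

The next result is an extension and is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Unbounded rewards]\label{thm:unb}
Let $\rho_t=\sup_{\pi\in\HCF}\E_\pi|R_t|$. Theorem~\ref{thm:main} remains true if the bound $|g|\le M$ is replaced by $\sum_{t\ge1}\gamma^{t-1}\rho_t<\infty$.
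\end{theorem}

\noindent Both synthetic models of \citet{wang2025} have Gaussian state noise and unbounded rewards. For the effect sizes $0\le\delta\le2$ used there, every policy satisfies $\E|S_{t+1}|\le0.95\,\E|S_t|+C$ and $|R_t|\le C(1+|S_t|)$ for a constant $C$. Hence $\rho_t$ is bounded and Theorem~\ref{thm:unb} applies.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses fairness once, to make $(\cS_t,A_t)$ independent of $(Z,U_t)$. We close with two consequences and a note on scope.

\paragraph{Class of CF Policies} In their discussion, \citet{wang2025} ask whether a CF policy outside $\HCF$ can achieve a higher value. By Theorem~\ref{thm:main}, this cannot happen in a stationary CMDP.

\paragraph{Strict Fairness} They also consider a stricter notion, under which $\pi_t$ must be invariant to changes in the past actions as well as in $z$, and they expect a lower optimal value. For the criterion $J$, the optimal value is in fact the same. When the deterministic policy $\pi^{opt}$ is followed from the start, (\ref{eq:worlds}) expresses its action as a function $\phi_t(\bar U_{t-1})$ of the noise alone. The policy that plays $\phi_t(\bar u_{t-1})$ whatever $z$ and $\bar a_{t-1}$ may be is strictly fair, and it produces the same trajectory. This argument does not cover a policy that takes over after someone else has chosen the early actions.

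\paragraph{Scope} Like the original theorem, our results treat the counterfactuals as known. We do not revisit the finite-sample bounds for estimated counterfactuals in \citet{wang2025} and \citet{zhang2026}.

\section*{Supplementary Materials}

\noindent\textbf{A--C: Proofs of Theorems~\ref{thm:aug}, \ref{thm:main} and \ref{thm:unb}.}\\
\textbf{D: Details on the assumptions.}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:aug}}

\begin{proof}
The first inclusion holds by definition. For the second, (\ref{eq:worlds}) computes $(\bar\cS_t,\bar\cR_{t-1})$ from $(\bar U_{t-1},\bar A_{t-1})$ without using $Z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sup:main}

\begin{proof}
\textbf{First}, we construct $Q$. Put $Q_0=0$ and
\begin{equation}\label{eq:iter}
Q_{n+1}(x,a)=\E\Bigl[G(x,a,Z,U_1)+\gamma\max_bQ_n\bigl(F(x,a,U_1),b\bigr)\Bigr].
\end{equation}
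Since $|\max_bp_b-\max_bq_b|\le\max_b|p_b-q_b|$, induction gives $|Q_{n+1}-Q_n|\le\gamma^nM$. So $Q_n$ converges uniformly to a bounded measurable function $Q$. With $V=\max_aQ(\cdot,a)$, the limit of (\ref{eq:iter}) is
\begin{equation}\label{eq:bell}
Q(x,a)=\E\bigl[G(x,a,Z,U_1)+\gamma V(F(x,a,U_1))\bigr].
\end{equation}

\textbf{Second}, let $\pi\in\CF$. Almost surely, $A_t$ is the $\xi_t$-quantile of $\pi_t(\cdot\mid z^{(1)},\bar U_{t-1},\bar A_{t-1})$, an expression in which $Z$ does not appear. By induction, $\bar A_t$ is almost surely a function of $(\bar U_{t-1},\bar\xi_t)$, and by (\ref{eq:worlds}) so is $\cS_t$. Hence
\begin{equation}\label{eq:ind}
(\cS_t,A_t)\ \text{ is independent of }\ (Z,U_t).
\end{equation}
Also, $(Z,U_t)$ has the same law as $(Z,U_1)$. Integrate (\ref{eq:bell}) against the law of $(\cS_t,A_t)$. By (\ref{eq:ind}), Fubini's theorem and (\ref{eq:FG}), the result is
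\begin{equation}\label{eq:step}
\E_\pi Q(\cS_t,A_t)=\E_\pi R_t+\gamma\,\E_\pi V(\cS_{t+1}).
\end{equation}

\textbf{Third}, rewrite (\ref{eq:step}) as
\begin{equation}\label{eq:tele}
\E_\pi R_t=\bigl\{\E_\pi V(\cS_t)-\gamma\,\E_\pi V(\cS_{t+1})\bigr\}-\E_\pi\bigl[V(\cS_t)-Q(\cS_t,A_t)\bigr].
\end{equation}
Multiply by $\gamma^{t-1}$ and sum over $t$. As $V$ is bounded, the terms in braces telescope to $\E V(\cS_1)$, which proves (\ref{eq:gap}). Thus $J(\pi)\le\E V(\cS_1)$ for every $\pi\in\CF$. Let $\pi^{opt}$ always play the first action that maximizes $Q(\cS_t,\cdot)$; this rule is measurable because $\cA$ is finite. Then $\pi^{opt}\in\SCF\subseteq\HCF\subseteq\CF$, and (\ref{eq:gap}) gives $J(\pi^{opt})=\E V(\cS_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unb}}

Unbounded rewards have long been handled in dynamic programming by growth and tail conditions \citep{harrison1972,schal1975}, and the argument below is of that kind.

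\begin{proof}
Define functions with values in $[0,\infty]$ by
\[
m_0(x)=\max_a\E|G(x,a,Z,U_1)|,\qquad m_{n+1}(x)=\max_a\E\,m_n(F(x,a,U_1)),
\]
and let $w=\sum_{n\ge0}\gamma^nm_n$. Relation (\ref{eq:ind}) did not use boundedness. It gives, for every $\pi\in\CF$,
\[
\E_\pi|R_t|\le\E_\pi m_0(\cS_t),\qquad \E_\pi m_n(\cS_{t+1})\le\E_\pi m_{n+1}(\cS_t).
\]
Each is an equality if $A_t$ attains the maximum that defines its right side. Consider a policy in $\HCF$ that plays, at each time $t\le n+1$, the first maximizer in the definition of $m_{n+1-t}(\cS_t)$. It has $\E_\pi|R_{n+1}|=\E\,m_n(\cS_1)$, so $\E\,m_n(\cS_1)\le\rho_{n+1}$. Consequently every $\pi\in\CF$ satisfies $\E_\pi m_n(\cS_t)\le\rho_{n+t}$, and therefore
\begin{equation}\label{eq:tail}
\E_\pi|R_t|\le\rho_t,\qquad \gamma^{t-1}\E_\pi w(\cS_t)\le\sum_{j\ge t}\gamma^{j-1}\rho_j\longrightarrow0\quad(t\to\infty).
\end{equation}
In particular, each $\cS_t$ lies in $D=\{w<\infty\}$ almost surely.

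The definitions give $\gamma\,\E\,w(F(x,a,U_1))\le w(x)$. So if $x\in D$, then $w(F(x,a,U_1))$ is integrable and $F(x,a,U_1)\in D$ almost surely. By induction, (\ref{eq:iter}) is well defined for $x\in D$, with $|Q_{n+1}-Q_n|\le\gamma^nm_n$ and $|Q_n|\le w$. Hence $Q_n$ converges on $D$ to some $Q$ with $|Q|\le w$, and dominated convergence gives (\ref{eq:bell}) there. Put $Q=0$ outside $D$.

By (\ref{eq:tail}), all terms in (\ref{eq:step}) and (\ref{eq:tele}) are integrable, so these equations hold as before. Multiply (\ref{eq:tele}) by $\gamma^{t-1}$ and sum over $t\le N$. The terms in braces give $\E V(\cS_1)-\gamma^N\E_\pi V(\cS_{N+1})$. By (\ref{eq:tail}), the last term tends to zero and the reward series converges absolutely. This proves (\ref{eq:gap}), and the choice of $\pi^{opt}$ is unchanged.
\end{proof}

\section{Details on the assumptions}\label{sup:ex}

The first two examples are standard in dynamic programming and have $K=1$.

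\paragraph{Infinitely many actions} Take one state, $\cA=\{1,2,\dots\}$ and $R_t=1-1/A_t$. The supremum $1/(1-\gamma)$ is not attained.

\paragraph{Unrestricted rewards} Start in state $1$. In state $n\ge1$, the agent may move to $n+1$ with reward $0$, or collect $\gamma^{1-n}(1-1/n)$ and enter an absorbing state with no further reward. Stopping at $n$ has value $1-1/n$, and never stopping has value $0$. The supremum $1$ is not attained.

\paragraph{Meaning of stationarity} Our proof uses Assumption~\ref{asm:stat} only to ensure that the law of $F(x,a,U_t)$ and the mean of $G(x,a,Z,U_t)$ are the same for all $t$. Supplement~\ref{sup:main} applies unchanged to time-varying structural equations with this property. The original proof needs the same property, since its auxiliary MDP must be time-homogeneous.

Stationarity of the observed kernel alone is not enough. Let $Z,U_0,U_1,\dots$ be independent uniform bits. States are pairs of bits $S_t=(b_t,c_t)$, and actions are pairs of bits $A_t=(i_t,j_t)$. Here $i_t$ is a guess of $b_t$, and $j_t$ buys the right to be paid for the next guess. With $\oplus$ denoting addition modulo $2$, set
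\[
S_1=(U_0,1),\qquad S_2=(U_1,j_1),\qquad S_{t+1}=(U_t\oplus Z,\,j_t)\quad(t\ge2),
\]
and $R_t=c_t\mathbf 1\{i_t=b_t\}-\frac34\gamma j_t$. The noise is recoverable from the history, and the law of $(S_{t+1},R_t)$ given $(Z,S_t,A_t)$ does not depend on $t$. Under a CF policy and for $t\ge3$, the bit $Z$ is independent of $(U_{t-1},j_{t-1},i_t)$, so $i_t=b_t$ has probability $1/2$ given $j_{t-1}$. Hence
\[
J(\pi)\le1+\tfrac14\gamma\,\E_\pi j_1-\tfrac14\sum_{t\ge2}\gamma^t\,\E_\pi j_t .
\]
Equality holds if the first two guesses are correct, which a policy in $\HCF$ can ensure. Optimality therefore requires $j_1=1$ and $j_2=0$ almost surely. But if $j_1=1$ almost surely, then $\cS_2$ has the same law as $\cS_1$, and a stationary policy also has $j_2=1$ almost surely. No stationary policy is optimal.

\begin{thebibliography}{99}

\bibitem[Blackwell(1965)]{blackwell1965}
Blackwell, D. (1965), `Discounted dynamic programming', \textit{Annals of Mathematical Statistics} \textbf{36}, 226--235.

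\bibitem[Chen et~al.(2024)]{chen2024}
Chen, H., Lu, W., Song, R. \& Ghosh, P. (2024), `On learning and testing of counterfactual fairness through data preprocessing', \textit{Journal of the American Statistical Association} \textbf{119}.

\bibitem[Harrison(1972)]{harrison1972}
Harrison, J.~M. (1972), `Discrete dynamic programming with unbounded rewards', \textit{Annals of Mathematical Statistics} \textbf{43}, 636--644.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. \& Langford, J. (2002), `Approximately optimal approximate reinforcement learning', \textit{International Conference on Machine Learning}.

\bibitem[Kusner et~al.(2017)]{kusner2017}
Kusner, M.~J., Loftus, J.~R., Russell, C. \& Silva, R. (2017), `Counterfactual fairness', \textit{Advances in Neural Information Processing Systems}. arXiv:1703.06856.

\bibitem[Ng et~al.(1999)]{ng1999}
Ng, A.~Y., Harada, D. \& Russell, S. (1999), `Policy invariance under reward transformations: Theory and application to reward shaping', \textit{International Conference on Machine Learning}.

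\bibitem[Rosenblatt and Witter(2023)]{rosenblatt2023}
Rosenblatt, L. \& Witter, R.~T. (2023), `Counterfactual fairness is basically demographic parity', \textit{AAAI Conference on Artificial Intelligence}. arXiv:2208.03843.

\bibitem[Sch\"al(1975)]{schal1975}
Sch\"al, M. (1975), `Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal', \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{32}, 179--196.

\bibitem[Shapley(1953)]{shapley1953}
Shapley, L.~S. (1953), `Stochastic games', \textit{Proceedings of the National Academy of Sciences} \textbf{39}, 1095--1100.

\bibitem[Shi et~al.(2020)]{shi2020}
Shi, C., Wan, R., Song, R., Lu, W. \& Leng, L. (2020), `Does the Markov decision process fit the data: Testing for the Markov property in sequential decision making', \textit{International Conference on Machine Learning}. arXiv:2002.01751.

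\bibitem[Silva(2024)]{silva2024}
Silva, R. (2024), `Counterfactual fairness is not demographic parity, and other observations', arXiv:2402.02663.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, J., Shi, C., Piette, J.~D., Loftus, J.~R., Zeng, D. \& Wu, Z. (2025), `Counterfactually fair reinforcement learning via sequential data preprocessing', arXiv:2501.06366.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, J., Wang, J., Piette, J.~D., Zeng, D., Shi, C. \& Wu, Z. (2026), `A distribution mapping approach to counterfactually fair reinforcement learning', arXiv:2608.08743.

\bibitem[Zhou et~al.(2024)]{zhou2024}
Zhou, Z., Liu, T., Bai, R., Gao, J., Kocaoglu, M. \& Inouye, D.~I. (2024), `Counterfactual fairness by combining factual and counterfactual predictions', \textit{Advances in Neural Information Processing Systems}. arXiv:2409.01977.

\end{thebibliography}

\end{document}
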